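# The Exact Threshold for Recovering the Graph of a Sparse Conditional Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\in\mathbb R^p$ be Gaussian given a scalar index variable $Z$, with a sparse precision matrix that varies smoothly with $Z$. We determine how strong the edges must be for the graph to be recoverable from $n$ observations. Wang and Kolar (2014) showed that a root mean square strength of order $n^{-2/5}\sqrt{\log p}$ suffices under an irrepresentable condition. We drop that condition and find the minimax threshold over Sobolev classes, including its constant. Above the threshold, a polynomial-time procedure recovers the graph with probability tending to one. Below it, the worst-case error probability of every procedure tends to one. For two derivatives, at most $s$ edges and $\log p=o(n^{1/5})$, the threshold is an explicit multiple of $\{(2\sqrt{\log p}+\sqrt{2\log s})/n\}^{4/9}$. A single variational formula covers this regime, the regime of much larger $p$, and the transition between them. The node degrees may grow polynomially with $n$.

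## 1 Introduction

Associations among measured variables often change with time or with an environmental factor. Conditional covariance selection describes such data through the inverse $\Omega(z)$ of the covariance matrix of $X$ given $Z=z$. Two variables are joined by an edge if the corresponding entry of $\Omega(\cdot)$ is not the zero function.

Zhou et al. (2010) and Kolar and Xing (2011) studied estimation at one value of the index, and Kolar et al. (2010) studied a graph common to all values. Wang and Kolar (2014, Theorem 3) analyzed a kernel-smoothed likelihood with a group penalty. For twice differentiable covariances and maximum degree $d$, their theorem requires an irrepresentable condition and

$$n\gtrsim d^{5/2}(\log p)^{5/4},\qquad \overline\Omega_{\min}:=\min_{\text{edges}}\Big(n^{-1}\sum_i\Omega_{uv}(z^i)^2\Big)^{1/2}\gtrsim n^{-2/5}\sqrt{\log p}. \tag{1}$$

Later, Lu et al. (2018) obtained optimal uniform estimation rates and supremum-type edge tests in a copula extension. Tran et al. (2020) gave sufficient conditions for an exhaustive search when the covariance is constant on blocks.

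Deciding whether a function vanishes is easier than estimating it (Ermakov, 1990; Ingster and Suslina, 2003). Comminges and Dalalyan (2012) and Wahl (2014) used this fact for variable selection in regression, and Kim (2026) gave the order of the Sobolev testing radius for prescribed error probabilities. Exact selection constants are known for additive signals in white noise, where the components are observed independently (Ingster and Stepanova, 2012; Butucea and Stepanova, 2017). In our notation, those results assume $\log p=o(n^{1/(2\beta+1)})$ for smoothness $\beta$. Butucea et al. (2018) treat scalar means.

In a graphical model the evidence for one edge depends on the others, and near the threshold the other edges are too weak to be estimated with small relative error. To our knowledge no exact threshold has been published for conditional covariance selection. We make three contributions.

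1. We give a formula for the threshold $\rho_*$ that does not require $\log p=o(n^{1/(2\beta+1)})$.
2. We attain $\rho_*$ in polynomial time, without an irrepresentable condition, when $n\gg d^{5/2}\log p$. The procedure adapts to the number of edges, the Sobolev radius and the design density. As a consequence both conditions in (1) are weakened, the second by a power of $n$.
3. We prove a matching lower bound for every number of edges $s\to\infty$ that the degree bound allows, including graphs with far more edges than nodes.

### 1.1 Notation

The Euclidean and operator norms are written $\|\cdot\|$. For a matrix, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty,\infty}$ are the Frobenius norm, the largest absolute entry and the largest absolute row sum. Adjoints and pseudoinverses are marked by $*$ and $+$. For a function on $[0,1]$, $\|h\|_2$ and $\|h\|_\infty$ are the usual norms, $\|h\|_f^2=\int h^2f$, and $W^\beta$ is the $L_2$ Sobolev space of order $\beta$. Throughout,

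$$N=n/\log p,\qquad \ell=2\sqrt{\log p}+\sqrt{2\log s},\qquad J=\int_0^1 f^{1/(2\beta)} .$$

Constants $C$ depend only on quantities that are held fixed, including the accuracy $\varepsilon$. All $o(\cdot)$ terms are uniform over the model class.

## 2 Methodology

Section 2.1 sets up the problem, Section 2.2 defines a score for each candidate edge, and Section 2.3 turns the scores into a graph.

### 2.1 Preliminaries

We observe independent pairs $(x^i,z^i)$, $i\in[n]$, with

$$z^i\sim f,\qquad x^i\mid z^i\sim\mathcal N(0,\Sigma(z^i)),\qquad \Omega(z)=\Sigma(z)^{-1}. \tag{2}$$

The edge set $S$ consists of the unordered pairs $u\ne v$ with $\Omega_{uv}\not\equiv0$. The strength of an edge is $\|r_{uv}\|_f$, where $r_{uv}=-\Omega_{uv}/(\Omega_{uu}\Omega_{vv})^{1/2}$ is the partial correlation function.

The procedure takes an accuracy $\varepsilon\in(0,1/10]$, an integer $\beta\ge2$, the bounds $M,H$ of assumption B2 below, and a large constant $C_0$. If any step is undefined, it returns the empty graph.

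### 2.2 Estimation Procedure

**Pilot.** Reserve the last $\lceil\varepsilon n\rceil$ observations and let $n_1$ be the number that remain. Let $\mathcal V_K$ be the space of functions that are affine on each of $K$ equal bins of $[0,1]$. Put $K_0=\lceil(H^2N)^{1/5}\rceil$ and $\delta=C_0(H/N^2)^{1/5}$.

Let $\widetilde\Sigma_{uv}$ be the least squares fit in $\mathcal V_{K_0}$ to the reserved products $x_u^ix_v^i$. For each $z\in\{z^i\}_{i\le n_1}$ and each $u$, minimize $\|w\|_1$ subject to $\|\widetilde\Sigma(z)w-e_u\|_\infty\le M\delta$. Average the matrix of solutions with its transpose, and set to zero all entries of absolute value at most $2M^2\delta$. Call the result $\widetilde\Omega(z)$.

**Corrected regressions.** Fix a node $u$. Identify a function with its vector of values at $z^1,\dots,z^{n_1}$, and let $\mathcal V\subset\mathbb R^{n_1}$ correspond to $\mathcal V_K$ with $K=\lceil\sqrt N\rceil$. Define

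$$\widetilde\Theta=\widetilde\Omega_{-u,-u}-\widetilde\Omega_{-u,u}\widetilde\Omega_{u,-u}/\widetilde\Omega_{uu},\qquad \eta^i=\widetilde\Theta(z^i)x^i_{-u}.$$

For $A\subset[p]\setminus\{u\}$, define maps $\mathsf X_A,\mathsf E_A:\mathcal V^A\to\mathbb R^{n_1}$ by

$$(\mathsf X_Ah)_i=\sum_{v\in A}h_v(z^i)x_v^i,\qquad(\mathsf E_Ah)_i=\sum_{v\in A}h_v(z^i)\eta_v^i .$$

Let $x_u=(x_u^i)_{i\le n_1}$ and $\widehat\theta^A=\mathsf X_A^+x_u$, extended by zero outside $A$. Let $\mathsf S_v$ and $\widetilde\Gamma$ be diagonal with entries $(\widetilde\Omega_{uu}/\widetilde\Omega_{vv})^{1/2}(z^i)$ and $1/\widetilde\Omega_{uu}(z^i)$. For every $v\neq u$, our noisy version of $r_{uv}$ is

$$Y_v^A=\mathsf S_v\big\{\widehat\theta_v^A+\mathsf E_v^*(x_u-\mathsf X_A\widehat\theta^A)\big\}=:\mathsf M_v^Ax_u .$$

**Scores.** Let $\phi_j$ and $\lambda_j$ be the orthonormal eigenvectors and the eigenvalues of the smoothing spline penalty, which is the quadratic form

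$$y\mapsto n_1\min\{\|h^{(\beta)}\|_2^2:\ h(z^i)=y_i,\ i\le n_1\}.$$

Let $\mathcal T$ be the set of triples $t=(\omega,a,b)$ of integer powers of $1-\varepsilon$ with $1\le\omega\le N^{1/3}$, $a,b\ge1/n$ and $a+b\le1-\varepsilon$. Thus $|\mathcal T|=O(\log^3n)$. For $t\in\mathcal T$ set

$$\kappa_j=\Big(1-\frac{\lambda_j}{\omega^{2\beta}}\Big)_+,\qquad w_j=\frac{\kappa_j}{1-b\kappa_j},\qquad W_t=\sum_jw_j\phi_j\phi_j^T,$$

$$q_t=\frac1a\Big\{4\log p-\sum_j[\log(1-aw_j)+aw_j]\Big\}.$$

The score of node $v$ is

$$T_{v,t}^A=(Y_v^A)^TW_tY_v^A-\operatorname{tr}\{W_t\mathsf M_v^A\widetilde\Gamma(\mathsf M_v^A)^T\}-(1+\varepsilon)q_t. \tag{3}$$

**Relationship to related work.** The pilot is a local version of CLIME (Cai et al., 2011). The correction in $Y_v^A$ is the debiasing step of Zhang and Zhang (2014), and Ndaoud and Tsybakov (2020) combined debiasing with sample splitting for support recovery. The basis $\phi_j$ is that of Demmler and Reinsch (1975), which Speckman (1985) used for sharp estimation. As $b\to0$, the weights $w_j$ become the testing weights of Ermakov (1990).

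### 2.3 Iterative Thresholding

The set $A$ is refitted and updated while a threshold is lowered. Refitting is borrowed from hard thresholding pursuit (Foucart, 2011), and the decreasing thresholds follow Ndaoud (2020).

**Algorithm 1.** Let $\tau_j=2^j\varepsilon\log p$, and let $j_0$ be the first index with $\tau_{j_0}\ge n$. For each node $u$:

1. Start from $A=\emptyset$.
2. For $\tau=\tau_{j_0},\dots,\tau_0$ in turn, repeat $\lceil\log_2n\rceil$ times the update $A\leftarrow\{v\neq u:\max_{t\in\mathcal T}T^A_{v,t}>\tau\}$.
3. Add the pairs $\{u,v\}$, $v\in A$, to $\widehat S$.

The whole procedure solves polynomially many linear programs, least squares problems and eigenvalue problems.

## 3 Graph Identification at the Threshold

We first define the threshold. For $a,b>0$ with $c=a+b<1$, let

$$G(a,b)=\int_0^1\frac{c\,y\,(1-y)^{1/(2\beta)}}{(1-cy)(1-by)}\,dy .$$

Define $\rho_*>0$ by

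$$n\rho_*^2=\inf_{\omega>0,\ a+b<1}F(\omega,a,b),\qquad F=\frac{nL^2}{\omega^{2\beta}}+\frac{4\log p}{a}+\frac{2\log s}{b}+\frac{J\omega}{\pi}G(a,b). \tag{4}$$

**Lemma 1.** *Let $2\le s\le p^2$. The infimum in (4) is attained, and the following hold.*

(a) *$n\rho_*^2\ge\ell^2$, and $\rho_*\asymp\sqrt{\log p/n}+L^{1/(4\beta+1)}(\sqrt{\log p}/n)^{2\beta/(4\beta+1)}$.*

(b) *If $\log p/(nL^2)^{1/(2\beta+1)}\to0$, then*
$$\rho_*^2\sim(4\beta+1)\,L^{2/(4\beta+1)}\Big\{\frac{J\ell^2}{\pi(2\beta+1)(4\beta+1)n^2}\Big\}^{2\beta/(4\beta+1)}.$$

(c) *If $\log p/(nL^2)^{1/(2\beta+1)}\to\infty$, then $\rho_*\sim\ell/\sqrt n$.*

For $\beta=2$, part (b) reads

$$\rho_*\sim3L^{1/9}\Big(\frac{\int f^{1/4}}{45\pi}\Big)^{2/9}\Big(\frac{2\sqrt{\log p}+\sqrt{2\log s}}{n}\Big)^{4/9}.$$

Our assumptions are as follows.

**B1 (Distribution).** The data follow (2), and $f$ is continuous and positive on $[0,1]$.

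**B2 (Covariance).** The map $\Sigma$ is twice differentiable. For all $z$, the eigenvalues of $\Sigma(z)$ lie in $[\Lambda^{-1},\Lambda]$, $\|\Omega(z)\|_{\infty,\infty}\le M$, and $\|\Sigma''(z)\|_\infty\le H$.

**B3 (Edges).** The graph has at most $s$ edges and maximum degree at most $d$. Every edge satisfies $r_{uv}\in W^\beta$, $\|r_{uv}^{(\beta)}\|_2\le L$ and $\|r_{uv}\|_f\ge\rho$.

**B4 (Scaling).** The density $f$, the integer $\beta\ge2$ and the constants $\Lambda,M>1$ are fixed. The other parameters may depend on $n$. They satisfy $1\le d<p$, $s\le pd/2$, $s\to\infty$, $\log n=O(\log p)$, $H\ge1$, $1/L=O(1)$, $\max(H,L)\le N^{1/8}$, and
$$H^{1/2}d^{5/2}\log p=o(n).$$

Write $\mathcal G(\rho)$ for the class of maps $\Sigma$ satisfying B2 and B3. The bound $s\le pd/2$ loses nothing, since no graph of degree $d$ has more edges. The quantities $\Lambda$, $M$, $H$ and $d$ do not enter $\rho_*$.

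**Theorem 2.** *Assume B1–B4 and fix $\varepsilon\in(0,1/10]$. Let $C_0$ be sufficiently large in terms of $\Lambda$, $\varepsilon$, $\min f$ and $\max f$. If $\rho\ge(1+7\varepsilon)\rho_*$, then Algorithm 1 satisfies*
$$\sup_{\mathcal G(\rho)}\operatorname{pr}(\widehat S\ne S)=O(p^{-\varepsilon/2}+s^{-\varepsilon}).$$

The proof is in Appendix A.1. The algorithm does not use $L$, $s$, $d$ or $\rho$, and it depends on $f$ only through $C_0$. The main difficulty is that the same observations choose $A$ and form the scores. Lemma 9 resolves this with a bound, uniform in $A$, that scales with the errors $A$ contains.

The next result gives a direct comparison with (1).

**Corollary 3.** *Assume B1 and B2 with fixed $\Lambda,M,H$, and let $\sup_z\|\Sigma(z)\|_{\infty,\infty}$ be bounded. Suppose that $\log n=O(\log p)$ and that the degrees are at most $d\ge1$, where $d^{5/2}\log p=o(n)$. Run Algorithm 1 with $\beta=2$, $\varepsilon=1/10$, and $8\log p$ in place of $4\log p$ in $q_t$. There is a constant $C_1$ such that, outside an event of probability $O(p^{-1})$, $\widehat S=S$ whenever*
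$$\overline\Omega_{\min}\ge C_1\Big\{\sqrt{\log p/n}+(\log ed)^{1/9}(\log p)^{2/9}n^{-4/9}\Big\}.$$

The proof is in Appendix A.2.

**Remark 4.** In the high-dimensional regime $\log n=O(\log p)$, the hypotheses of Corollary 3 follow from those used by Wang and Kolar (2014). Only the bound $M$ needs comment. Let $\mathcal I=\Sigma\otimes\Sigma$, and let $\mathcal I_{SS}$ be its block on the support of $\Omega$, diagonal included. Their A5 is printed with a bound on $\mathcal I_{SS}$, but the proof of their Lemma 10 uses $\|\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le C_{\mathcal I}$. Since $\mathcal I$ maps $\Omega e_ue_u^T$ to $e_ue_u^T\Sigma$, that bound gives $\|\Omega e_u\|_1\le C_{\mathcal I}\|\Sigma\|_{\infty,\infty}$. We make no use of the irrepresentable part of their A5.

## 4 Impossibility Below the Threshold

The constant in Theorem 2 cannot be lowered, whatever the computational budget.

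**Theorem 5.** *Assume B1 and B4, and fix $\varepsilon\in(0,1/10]$. There is a constant $C_\varepsilon$ such that, if $H\ge C_\varepsilon L$ and $\rho\le(1-3\varepsilon)\rho_*$, then*
$$\inf_{\widehat S}\sup_{\mathcal G(\rho)}\operatorname{pr}(\widehat S\ne S)\to1,$$
*where the infimum is over all estimators.*

The proof is in Appendix A.3. The condition $H\ge C_\varepsilon L$ ensures that the Sobolev constraint, rather than the auxiliary bound $H$, limits the roughness of the edges.

The hard models satisfy $\sup_z\|\Sigma(z)-I\|_{\infty,\infty}\to0$, so they obey the irrepresentable condition. Taking $\beta=2$ and fixed $L,H$ shows that, even under that condition, the order of the signal strength in Corollary 3 is optimal up to the factor $(\log ed)^{1/9}$.

## 5 Discussion

Theorems 2 and 5 give a zero–one law for conditional covariance selection. To first order, there is no minimax cost for not knowing the dependence among the variables, the design density, the number of edges or the Sobolev radius.

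Two questions remain open. We do not know whether the threshold persists for degrees larger than B4 allows. Also, the exact constant is specific to Sobolev balls. Under a pointwise bound on second derivatives alone, we obtain only the order, up to $(\log ed)^{1/9}$.

## A Proofs

### A.1 Proof of Theorem 2

Fix $u$ and let $\mathcal N$ be its neighborhood. Put $R=n\rho_*^2$, $R_v=n\|r_{uv}\|_f^2\le n$ and $\bar d=\lfloor N^{2/5}\rfloor$. By B4 and Lemma 1(a),

$$4\log p\le R\le CN^{5/36}\log p,\quad d=o(\bar d),\quad d\delta\to0,\quad dH=o(\sqrt N),\quad\delta\le CN^{-3/8}. \tag{5}$$

We also use Landau's inequality. For $Q\ge1$ and a twice differentiable vector or matrix function $k$ on $[0,1]$, a Taylor expansion with step $1/(2\sqrt Q)$ shows that

$$\sup\|k\|\le C,\ \ \sup\|k''\|\le CQ\quad\Longrightarrow\quad\sup\|k'\|\le C'\sqrt Q. \tag{6}$$

The argument has four steps.

**Step 1:** Control the pilot, the design and the Gram operators (Lemmas 6 and 7).

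**Step 2:** Show that oracle scores separate edges from non-edges (Lemma 8).

**Step 3:** Compare the actual scores with the oracle scores, uniformly in $A$ (Lemma 9).

**Step 4:** Deduce that the iteration reaches $\mathcal N$ and stays there.

Write $\|h\|_n^2=n_1^{-1}\sum_{i\le n_1}h(z^i)^2$.

**Lemma 6.** *With probability $1-O(p^{-1})$ the following hold.*

(a) *Every bin of $\mathcal V_K$ contains at most $Cn/K$ points. Every affine $h$ satisfies $\sup_{\rm bin}h^2\le C(K/n)\sum_{z^i\in\rm bin}h(z^i)^2$.*

(b) *Uniformly over $z^1,\dots,z^{n_1}$, $\|\widetilde\Omega-\Omega\|_\infty\le C\delta$ and $\|\widetilde\Omega-\Omega\|=o(1)$.*

(c) *If $\|h^{(\beta)}\|_2\le N^{\beta/3}\max(\|h\|_n,\|h\|_f)$, then $\|h\|_n=(1+o(1))\|h\|_f$.*

(d) *For each fixed $\epsilon'>0$, all large $n$ and all $\omega\le N^{1/3}$, $\#\{j:\lambda_j\le\omega^{2\beta}\}\le(J/\pi+\epsilon')\omega+C_{\epsilon'}$.*

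*Proof.* (a) Since $n/K\gg\log p$, Chernoff's bound shows that each third of each bin contains $\asymp n/K$ points. On one of the two outer thirds, $|h|$ is at least a third of its maximum. This proves (a). The same holds for the reserved sample with $K_0$ in place of $K$.

(b) By (a), the pilot's least squares weights are at most $CK_0/n$ in absolute value. They are supported on one bin and reproduce affine functions, so the bias of $\widetilde\Sigma_{uv}$ is at most $CH/K_0^2$. The stochastic error is affine on each bin. Bernstein's inequality at the endpoints bounds it by $C\sqrt{K_0/N}$, simultaneously for all entries. Hence $\sup_z\|\widetilde\Sigma-\Sigma\|_\infty\le\delta$.

The vector $\Omega e_u$ is then feasible. The solution $w$ therefore satisfies $\|w\|_1\le M$, $\|\Sigma w-e_u\|_\infty\le2M\delta$ and $\|w-\Omega e_u\|_\infty\le2M^2\delta$. Thresholding removes every entry outside the support of $\Omega$ and leaves errors of at most $4M^2\delta$. The operator norm of the error is at most $4M^2(d+1)\delta=o(1)$.

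(c) By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $z^i$ is uniformly within $CN^{-1/2}$ of the true one. Integration by parts gives

$$\big|\|h\|_n^2-\|h\|_f^2\big|\le CN^{-1/2}\|h\|_2\|h'\|_2. \tag{7}$$

Apply the interpolation inequality $\|h'\|_2\le C(D\|h\|_2+D^{1-\beta}\|h^{(\beta)}\|_2)$ with $D=N^{1/3}$. The right side of (7) is then at most $CN^{-1/6}\max(\|h\|_n,\|h\|_f)^2$.

(d) The spline interpolants of the eigenvectors being counted span a space on which $\|h^{(\beta)}\|_2\le\omega^\beta\|h\|_n$. By (c), $\|h^{(\beta)}\|_2\le\bar\omega^\beta\|h\|_f$ on this space, where $\bar\omega=(1+o(1))\omega$.

Cut $[0,1]$ into $k$ equal cells and let $f_l$ be the maximum of $f$ on cell $l$. On each cell, require $h,\dots,h^{(\beta-1)}$ to agree at the two endpoints. Require also that the Fourier coefficients at angular frequencies $2\pi k|j|\le\bar\omega f_l^{1/(2\beta)}$ vanish. By Parseval's identity, a nonzero $h$ meeting these linear conditions has $\|h^{(\beta)}\|_2>\bar\omega^\beta\|h\|_f$. The dimension of the space is thus at most the number of conditions, which is at most
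$$\frac{\bar\omega}{\pi k}\sum_lf_l^{1/(2\beta)}+k(\beta+1).$$
Take $k$ large. □

From now on we work on the event of Lemma 6. Let $\theta_v=-\Omega_{uv}/\Omega_{uu}$. With $U=\mathcal N\cup\{u\}$ we have $\|\Sigma_{UU}''\|\le(d+1)H$, so (6) gives $\|\Sigma_{UU}'\|\le C\sqrt{dH}$. Since $\theta_{\mathcal N}=\Sigma_{\mathcal N\mathcal N}^{-1}\Sigma_{\mathcal Nu}$, it follows that $\|\theta''(z)\|\le CdH$. Taylor expansion on each bin yields $\bar\theta\in\mathcal V^{\mathcal N}$ with $\sup_z\|\theta(z)-\bar\theta(z)\|\le CdH/N$. We extend $\bar\theta$ by zero. Then

$$x_u=\mathsf X_{\mathcal N}\bar\theta+\Delta+\Gamma^{1/2}\xi, \tag{8}$$

where $\Delta_i=(\theta-\bar\theta)(z^i)^Tx_{-u}^i$ and $\Gamma=\operatorname{diag}(1/\Omega_{uu}(z^i))$. The vector $\xi\sim\mathcal N(0,I)$ is independent of the $\sigma$-field $\mathcal F_u$ generated by the reserved sample and $(z^i,x^i_{-u})_{i\le n_1}$.

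**Lemma 7.** *On an event in $\mathcal F_u$ of conditional probability $1-O(p^{-2})$, the following hold for all $v\ne u$ and all $U\not\ni u$ with $|U|\le3\bar d$:*
$$C^{-1}I\preceq\mathsf X_U^*\mathsf X_U\preceq CI,\qquad\|\mathsf E_U\|\le C,\qquad\|\mathsf E_U^*\mathsf X_U-I\|=o(1),$$
$$\|\mathsf S_v\mathsf E_v^*\Gamma^{1/2}\|\le1+o(1),\qquad\|\Delta\|^2=o(\log p).$$

*Proof.* Condition on the pilot and the $z^i$. Lemma 6(b) gives $\|\widetilde\Theta-\Theta\|=o(1)$, where $\Theta=(\Sigma_{-u,-u})^{-1}$.

All the operators are block diagonal over bins. Take unit vectors $h,\tilde h\in\mathcal V^U$ supported on one bin. By Lemma 6(a), $\langle\mathsf E_Uh,\mathsf X_U\tilde h\rangle$ is a sum of at most $Cn/K$ independent terms of sub-exponential norm at most $CK/n$. Its mean is
$$\sum_ih(z^i)^T(\widetilde\Theta\Sigma_{-u,-u})_{UU}(z^i)\,\tilde h(z^i)=\langle h,\tilde h\rangle+o(1).$$
Apply Bernstein's inequality with a union bound over bins, sets $U$, and $1/4$-nets in dimension $2|U|$. There are $\exp(C\bar d\log p)$ cases, so the deviation in operator norm is at most $C\sqrt{K\bar d/N}=o(1)$.

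The same argument applies to $\mathsf X_U^*\mathsf X_U$, $\mathsf E_U^*\mathsf E_U$ and $\mathsf E_v^*\Gamma\mathsf E_v$, and the first three claims follow. Since $\Theta_{vv}\le\Omega_{vv}$, the last operator has norm at most $\max_{\rm bin}(\Omega_{vv}/\Omega_{uu})+o(1)$ on each bin. By (6), $\|\Omega'\|_\infty\le M^2\|\Sigma'\|_\infty\le C\sqrt H$, so this ratio varies by $o(1)$ within a bin. This proves the fourth claim.

Finally, the $\Delta_i$ are independent centered Gaussians of variance at most $C(dH/N)^2$, and $n(dH/N)^2=o(\log p)$ by (5). □

Define $\mu_v=\mathsf S_v\bar\theta_v$, $\mathsf Z_v=\mathsf S_v\mathsf E_v^*\Gamma^{1/2}$, $Y_v^\circ=\mu_v+\mathsf Z_v\xi$, and the oracle score
$$T_{v,t}^\circ=(Y_v^\circ)^TW_tY_v^\circ-\operatorname{tr}(W_t\mathsf Z_v\mathsf Z_v^T)-(1+\varepsilon)q_t .$$
Lemma 6(c) applies to every edge function, because $L\le N^{1/8}$ and $\rho\ge N^{-1/2}$. In the Euclidean norm of $\mathbb R^{n_1}$ we therefore have, for $v\in\mathcal N$,

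$$\|r_{uv}\|^2=(1-\varepsilon+o(1))R_v,\qquad\|\mu_v-r_{uv}\|^2=o(R_v),\qquad\|\bar\theta_v\|^2\le CR_v. \tag{9}$$

**Lemma 8.** *There is $t_*\in\mathcal T$ with $q_{t_*}\le2R$ such that, with probability $1-O(p^{-\varepsilon/2}+s^{-\varepsilon})$, for all nodes $u$,*
$$T_{v,t}^\circ\le-\varepsilon q_t/2\quad(v\notin\mathcal N,\ t\in\mathcal T),\qquad T_{v,t_*}^\circ\ge\varepsilon R_v\quad(v\in\mathcal N).$$

*Proof.* Let $Y\sim\mathcal N(\mu,V)$ with $V\preceq I$, and put $\Xi=Y^TW_tY-\operatorname{tr}(W_tV)$. If $Y'\sim\mathcal N(0,I-V)$ is independent of $Y$, then
$$\Xi=E\big[(Y+Y')^TW_t(Y+Y')-\operatorname{tr}W_t\mid Y\big].$$
By Jensen's inequality, the exponential moments of $\Xi$ are at most their values for $V=I$. Since $w_j/(1+bw_j)=\kappa_j$, this gives
$$\log Ee^{a\Xi/2}\le-\tfrac12\sum_j[\log(1-aw_j)+aw_j]\quad\text{if }\mu=0,$$
$$\log Ee^{-b\Xi/2}\le\tfrac12\sum_j[bw_j-\log(1+bw_j)]-\tfrac b2\sum_j\kappa_j\langle\mu,\phi_j\rangle^2 .$$
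Put $q_t'=b^{-1}\{2\log s+\sum_j[bw_j-\log(1+bw_j)]\}$. Markov's inequality yields

$$\operatorname{pr}\{\Xi\ge(1+\tfrac\varepsilon3)q_t\}\le p^{-2-2\varepsilon/3}\ \ \text{if }\mu=0,\qquad\operatorname{pr}\Big\{\Xi\le\sum_j\kappa_j\langle\mu,\phi_j\rangle^2-(1+\varepsilon)q_t'\Big\}\le s^{-1-\varepsilon}. \tag{10}$$

By Lemma 7, these bounds apply conditionally on $\mathcal F_u$ to $Y_v^\circ$ divided by a factor $1+o(1)$. A union bound over $p^2|\mathcal T|$ cases proves the claim for non-edges.

To choose $t_*$, start from a minimizer of $F$. Replace $\omega$ by $\min\{\omega,(nL^2/(\varepsilon R))^{1/(2\beta)}\}$, which adds at most $\varepsilon R$ to $F$. Round $\omega$ up, and round $(1-\varepsilon)a$ and $(1-\varepsilon)b$ down, to powers of $1-\varepsilon$. Since $G$ is increasing in both arguments,
$$F(t_*)\le(1+\varepsilon)(1-\varepsilon)^{-2}R\le(1+4\varepsilon)R.$$
As $R=o(n)$, this forces $a,b\ge1/n$ and $\omega\to\infty$. Also $\omega\le C(NL^2)^{1/4}\le CN^{5/16}$. Hence $t_*\in\mathcal T$.

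With $c=a+b$, define

$$g(\kappa)=\frac1a\log\frac{1-b\kappa}{1-c\kappa}+\frac1b\log(1-b\kappa)=\int_0^\kappa\frac{cy\,dy}{(1-cy)(1-by)}. \tag{11}$$

Substituting for $w_j$ gives $q_t+q_t'=4\log p/a+2\log s/b+\sum_jg(\kappa_j)$. At $t_*$, Lemma 6(d) and the bound $g(1)\le CG(a,b)$ give
$$\sum_jg(\kappa_j)=\int_0^1g'(y)\,\#\{j:\kappa_j>y\}\,dy\le(1+o(1))\frac{J\omega}\pi G(a,b).$$
Thus $nL^2\omega^{-2\beta}+q_{t_*}+q_{t_*}'\le(1+4\varepsilon+o(1))R$, and in particular $q_{t_*}\le2R$.

For an edge, $\sum_j\lambda_j\langle r_{uv},\phi_j\rangle^2\le nL^2$. Since $1-\lambda_j\omega^{-2\beta}\le\kappa_j\le1$, (9) gives
$$\sum_j\kappa_j\langle\mu_v,\phi_j\rangle^2\ge(1-\varepsilon-o(1))R_v-nL^2\omega^{-2\beta}.$$
Apply (10) to the at most $2s$ ordered edges. For all of them,
$$T_{v,t_*}^\circ\ge(1-2\varepsilon)R_v-(1+6\varepsilon)R\ge\varepsilon R_v,$$
where the last step uses $R_v\ge(1+14\varepsilon)R$ and $\varepsilon\le1/10$. □

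Measure the errors of a set $A$ at level $\tau$ by
$$\Psi_\tau(A)=|A\triangle\mathcal N|+\tau^{-1}\sum_{v\in\mathcal N\setminus A}R_v .$$

**Lemma 9.** *With probability $1-O(p^{-1})$, for all $u$, all levels $\tau$ of Algorithm 1, and all $A,B\not\ni u$ of size at most $\bar d$,*

$$\sum_{v\in B}\max_{t\in\mathcal T}\frac{\tau}{\tau+q_t}\big|T_{v,t}^A-T_{v,t}^\circ\big|\le o(1)\Big\{\tau\Psi_\tau(A)+\sum_{v\in B}(\tau+R_v)\Big\}. \tag{12}$$

*Proof.* Condition on $\mathcal F_u$ and work on the event of Lemma 7. Let $V$ be the expression in braces, and put $k=|A\triangle\mathcal N|+|B|$. We may assume $B\neq\emptyset$. Then $V\ge k\tau\ge\varepsilon k\log p$.

Let $U=A\cup B\cup\mathcal N$. By (8), for $v\in B$,
$$Y_v^A-Y_v^\circ=\mathsf S_v\big[(I-\mathsf E_U^*\mathsf X_U)(\widehat\theta^A-\bar\theta)+\mathsf E_U^*\Delta\big]_v .$$
Outside $A$, the vector $\widehat\theta^A-\bar\theta$ equals $-\bar\theta$. On $A$ it equals $\mathsf X_A^+(\mathsf X_{\mathcal N\setminus A}\bar\theta_{\mathcal N\setminus A}+\Delta+\Gamma^{1/2}\xi)$. Stack the vectors over $v\in B$. Lemma 7 and (9) give
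$$Y^\circ=\mu+\mathsf Z\xi,\qquad Y^A=\mu+\mathsf b+\bar{\mathsf Z}\xi,$$
with $\mathcal F_u$-measurable coefficients satisfying
$$\|\mu\|^2\le CV,\qquad\|\mathsf b\|^2=o(V),\qquad\|\mathsf Z\|\le C,\qquad\|\bar{\mathsf Z}-\mathsf Z\|=o(1).$$

Since $-\log(1-x)-x\ge x^2/2$,
$$q_t\ge4\log p/a+a\|W_t\|_F^2/2\ge\sqrt{8\log p}\,\|W_t\|_F .$$
Also $\|W_t\|\le1/\varepsilon$, and $W_t$ has rank at most $CN^{1/3}$ by Lemma 6(d). Replacing $\widetilde\Gamma$ by $\Gamma$ in (3) therefore changes the score by at most
$$C\delta\operatorname{tr}W_t\le C\delta N^{1/6}\|W_t\|_F=o(q_t).$$
This contributes $o(\tau|B|)$ to (12), so we make the replacement.

Fix a test $t_v$ and a sign for each $v\in B$. Let $\mathsf W$ be block diagonal with blocks $\pm\tau W_{t_v}/(\tau+q_{t_v})$. Then $\|\mathsf W\|\le C$ and $\|\mathsf W\|_F^2\le k\tau^2/\log p$. The corresponding signed, weighted sum of score differences equals
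$$2\mu^T\mathsf W\mathsf b+\mathsf b^T\mathsf W\mathsf b+2\mathsf l^T\xi+\xi^T\mathsf H\xi-\operatorname{tr}\mathsf H,$$
where $\mathsf l=(\bar{\mathsf Z}-\mathsf Z)^T\mathsf W\mu+\bar{\mathsf Z}^T\mathsf W\mathsf b$ and $\mathsf H=\bar{\mathsf Z}^T\mathsf W\bar{\mathsf Z}-\mathsf Z^T\mathsf W\mathsf Z$.

The first two terms are $o(V)$. Moreover $\|\mathsf l\|^2=o(V)$, $\|\mathsf H\|=o(1)$ and $\|\mathsf H\|_F^2=o(k\tau^2/\log p)$. By the Gaussian tail bound and the Hanson–Wright inequality, with probability at least $1-4e^{-x}$ the random part is at most
$$C\{(\|\mathsf l\|+\|\mathsf H\|_F)\sqrt x+\|\mathsf H\|x\}.$$
For $x=5k\log p$ this is $o(V)$. For given $u$ and $k$ there are at most $C(4p|\mathcal T|)^k\log n$ choices of $A$, $B$, tests, signs and level. Summing the failure probabilities over $k$ and $u$ completes the proof. □

**Completion of the proof.** Work on the events of Lemmas 6–9. Let $\tau_*$ be the level in $(\varepsilon R/4,\varepsilon R/2]$, which exists by (5).

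Consider one update $A\mapsto A'$ at a level $\tau\ge\tau_*$, and suppose $\Psi_\tau(A)+d\le\bar d$. Define the weak neighbors and the remaining errors by
$$\mathcal W_\tau=\{v\in\mathcal N:\varepsilon R_v<2\tau\},\qquad B_0=(A'\triangle\mathcal N)\setminus\mathcal W_\tau .$$
Lemma 8 gives two cases for $v\in B_0$.

- If $v\notin\mathcal N$, some $t$ has $T_{v,t}^A-T_{v,t}^\circ\ge\tau+\varepsilon q_t/2$, and $R_v=0$.
- If $v\in\mathcal N$, then $T_{v,t_*}^\circ-T_{v,t_*}^A\ge\varepsilon R_v/2\ge\tau$, and $\tau/(\tau+q_{t_*})\ge\varepsilon/9$.

In both cases, $v$ contributes at least $(\tau+R_v)/C$ to the left side of (12). Take $B\subset B_0$ of size $\min(|B_0|,\bar d)$. For large $n$, (12) gives
$$\sum_{v\in B}(1+R_v/\tau)\le\Psi_\tau(A)/4<\bar d.$$
Hence $B=B_0$, and

$$\Psi_\tau(A')\le\tfrac14\Psi_\tau(A)+(1+2/\varepsilon)|\mathcal W_\tau|. \tag{13}$$

Put $d_1=(1+2/\varepsilon)d=o(\bar d)$. Initially $\Psi_\tau\le2d$. If $\Psi_\tau\le4d_1$ before an update, then $\Psi_\tau\le2d_1$ after it, and halving $\tau$ at most doubles $\Psi_\tau$. So (13) holds at every update down to level $\tau_*$. At that level $\mathcal W_{\tau_*}$ is empty, and $\lceil\log_2n\rceil$ updates give $\Psi_{\tau_*}\le4d_1/n^2<1$. Thus $A=\mathcal N$, and by (13) this set is a fixed point at level $\tau_*$.

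It remains a fixed point at each lower level $\tau$. Every neighbor has a score above $\tau_*>\tau$. For $v\notin\mathcal N$, (12) with $A=\mathcal N$ and $B=\{v\}$ gives $T^{\mathcal N}_{v,t}\le-\varepsilon q_t/2+o(\tau+q_t)\le\tau$ for all $t$. Hence $\widehat S=S$. □

### A.2 Proof of Corollary 3

We first show that $\|r_{uv}''\|_\infty\le C\log(ed)$. Fix $z_0$ and let $k(z)=\Sigma(z)\Omega(z_0)e_u$. Then $\|k(z)\|_1\le C$ and $\|k''(z)\|_\infty\le C$. Applying (6) to signed sums of $j$ coordinates shows that the $j$th largest absolute coordinate of $k'(z_0)$ is at most $C/\sqrt j$.

The vector $\Omega'(z_0)e_u$ is supported on $U=\mathcal N\cup\{u\}$ and satisfies $\Sigma_{UU}(\Omega'e_u)_U=-k'_U(z_0)$. Its squared norm is therefore at most $C\sum_{j\le d+1}1/j\le C\log(ed)$. The claim follows from $\|\Omega'\|_\infty\le C$, the identity $\Omega''=-\Omega\Sigma''\Omega+2\Omega'\Sigma\Omega'$, and the chain rule.

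Now repeat Appendix A.1 with $L=C\log(ed)$, replacing $4\log p$ and $2\log s$ by $8\log p$ and $6\log p$ in $F$, $q_t$ and $q_t'$. The two probabilities in (10) become at most $p^{-4}$ and $p^{-3}$, and the minimum of $F$ keeps the order given in Lemma 1(a). So $\operatorname{pr}(\widehat S\ne S)=O(p^{-1})$ if every edge has $\|r_{uv}\|_f$ at least a large multiple of the rate in the corollary.

Finally, apply (7) to the full sample, with $\|\Omega_{uv}'\|_\infty\le C$. With probability $1-O(p^{-1})$,
$$\overline\Omega_{\min}\le\Lambda\min_{\text{edges}}\|r_{uv}\|_f+CN^{-1/2}.$$
On this event the stated condition implies the population condition, provided $C_1$ is large. □

### A.3 Proof of Theorem 5

We show that the data contain a true edge that could as well have been a fluctuation at one of the roughly $p^2$ empty pairs. Lemma 10, proved at the end of this subsection, describes such an edge. Let $\mathsf n$ be the standard normal density on $\mathbb R^m$.

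**Lemma 10.** *There are $\omega\ge1$, smooth functions $\psi_1,\dots,\psi_m$ and random vectors $\vartheta,y\in\mathbb R^m$ with the following properties. Write $r_\vartheta=\{(1+\varepsilon)n\}^{-1/2}\sum_j\vartheta_j\psi_j$, and let $Q(y\mid\vartheta)$ and $Q(y)$ be the conditional and marginal densities of $y$.*

(a) *Each $\psi_j$ is supported in one of $\asymp\omega$ equal cells, with at most $C$ functions per cell. Moreover $\|\psi_j\|_\infty^2\le C\omega$, and the Gram matrix in $L_2(f)$ is $\preceq I$.*

(b) *$\rho_*\omega^\beta\le CL$, and $\|r_\vartheta^{(i)}\|_\infty\le C\rho_*\omega^i$ for $0\le i\le\beta$ and every value of $\vartheta$.*

(c) *With probability tending to one, $\|r_\vartheta\|_f\ge(1-3\varepsilon)\rho_*$ and $\|r_\vartheta^{(\beta)}\|_2\le L$.*

(d) *With probability tending to one, $Q(y\mid\vartheta)\le s^{1-\varepsilon/2}\mathsf n(y-\vartheta)$ and $Q(y)\le p^{2-\varepsilon}\mathsf n(y)$.*

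**Step 1: the models.** Let $\nu$ be the law of $\vartheta$ conditioned on the event in (c). Split the nodes into sets $U$ and $V$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Put $k=\lfloor s/20\rfloor$ and $d_0=\lceil2s/p\rceil\le\min(d,3\sqrt s)$. Let $\mathcal S_j$ be the set of graphs with $j$ edges, all between $U$ and $V$, and with degrees at most $d_0$.

A graph in $\mathcal S_j$, $j<k$, has at most $p/40$ nodes of degree $d_0$ on each side and at most $p^2/40$ edges. For large $p$ it therefore has at least $p^2/6$ extensions in $\mathcal S_{j+1}$. In particular,

$$k|\mathcal S_k|\ge p^2|\mathcal S_{k-1}|/6>0. \tag{14}$$

Given such a graph $S$, draw independent $\vartheta_e\sim\nu$ for $e\in S$. Let $\Pi(z)$ be symmetric, with entry $r_{\vartheta_e}(z)$ at each edge $e$ and zeros elsewhere, and set $\Omega=I-\Pi$. The partial correlations are exactly the $r_{\vartheta_e}$.

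By (5), $\rho_*\le CN^{-31/72}$. Hence $d\rho_*\to0$ and $nd\rho_*^4=o(\log p)$. It follows that $\|\Pi\|_{\infty,\infty}$ and $\|\Sigma-I\|_{\infty,\infty}$ tend to zero. From $\Sigma''=\Sigma\Pi''\Sigma+2\Sigma\Pi'\Sigma\Pi'\Sigma$ we get
$$\|\Sigma''\|_\infty\le C\rho_*\omega^2(1+d\rho_*)\le CL\le H .$$
All these models thus lie in $\mathcal G(\rho)$. Let $P_S$ be the law of the data, averaged over the $\vartheta_e$.

**Step 2: a latent observation for each edge.** Fix $S\in\mathcal S_k$, and let $\mathcal H$ be generated by the $\vartheta_e$, the $z^i$ and the $x_V^i$. For $v\in V$, let $D_v$ be the $n\times m$ matrix with entries $x_v^i\psi_j(z^i)/\sqrt{(1+\varepsilon)n}$. Since $\Omega_{UU}=I$,
$$x_u=\sum_{v:\,uv\in S}D_v\vartheta_{uv}+\xi_u\qquad(u\in U),$$
where the $\xi_u\sim\mathcal N(0,I_n)$ are independent of each other and of $\mathcal H$.

The matrices $D_v^TD_w$ are block diagonal with blocks of bounded size. Given the $\vartheta_e$, their entries have means $(1+\varepsilon)^{-1}\int\Sigma_{vw}\psi_j\psi_{j'}f$. By Lemma 10(a) and Bernstein's inequality, with probability tending to one all entries are within $C\sqrt{\omega/N}$ of their means. By Lemma 10(b), $\omega\le CN^{5/16}$. Hence, for some $\epsilon_n\to0$, the event
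$$\mathcal R=\{D_v^TD_v\preceq I\text{ and }\|D_v^TD_w\|\le\epsilon_n\text{ for all }v\ne w\text{ in }V\}$$
has probability $1-o(1)$.

On $\mathcal R$, for $e=uv\in S$, define
$$y_e=\vartheta_e+D_v^T\xi_u+(I-D_v^TD_v)^{1/2}\zeta_e,$$
where the $\zeta_e$ are new independent standard normal vectors. Given $\mathcal H$, $y_e\sim\mathcal N(\vartheta_e,I)$. Given $\mathcal H$ and $y_e$,

$$x_u\sim\mathcal N\Big(D_vy_e+\sum_{w\ne v:\,uw\in S}D_w\vartheta_{uw},\ I-D_vD_v^T\Big). \tag{15}$$

Thus the conditional law of $x_U$ given $\mathcal H$ and $y_e$ does not involve $\vartheta_e$.

The marginal precision matrix of $X_V$ is $I-\Pi_{VU}\Pi_{UV}$. Setting $\vartheta_e=0$ changes it by at most $C\sqrt d\rho_*^2$ in Frobenius norm. The two resulting laws of $(z^i,x_V^i)_{i\le n}$ therefore have Kullback–Leibler divergence at most $Cnd\rho_*^4=o(\log p)$. Let $\mathcal K_e\in\mathcal H$ be the event that the likelihood ratio of the original law to the modified law is at most $p^{\varepsilon/2}$. The positive part of a log likelihood ratio has mean at most the divergence plus one, so $\operatorname{pr}(\mathcal K_e)=1-o(1)$.

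**Step 3: reweighting a random edge is undetectable.** On the event that $\mathcal R\cap\mathcal K_e$ occurs and $(\vartheta_e,y_e)$ satisfies both inequalities in Lemma 10(d), put
$$\Upsilon_e=Q(y_e\mid\vartheta_e)/\mathsf n(y_e-\vartheta_e).$$
Otherwise put $\Upsilon_e=0$. Then $\Upsilon_e\le s^{1-\varepsilon/2}$ and $E[\Upsilon_e\mid\mathcal H]\le1$. By Lemma 10(c,d), $E\Upsilon_e=1-o(1)$, uniformly in $e$ and $S$.

Given $\mathcal H$, edges with different endpoints in $U$ have independent weights. For two edges with the same endpoint in $U$, the cross-covariance of $y_e$ and $y_{e'}$ has norm at most $\epsilon_n$.

We use Gaussian hypercontractivity (Nelson, 1973) in the following form. If $\zeta,\zeta'$ are jointly Gaussian standard vectors with $\|E\zeta\zeta'^T\|\le\epsilon$, then for nonnegative $h_1,h_2$,
$$E[h_1(\zeta)h_2(\zeta')]\le\|h_1(\zeta)\|_{L_{1+\epsilon}}\|h_2(\zeta')\|_{L_{1+\epsilon}} .$$
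It gives $E[\Upsilon_e\Upsilon_{e'}\mid\mathcal H]\le s^{2\epsilon_n}$. The average $\bar\Upsilon=k^{-1}\sum_{e\in S}\Upsilon_e$ therefore satisfies
$$\operatorname{var}(\bar\Upsilon\mid\mathcal H)\le(s^{1-\varepsilon/2}+d_0s^{2\epsilon_n})/k\to0 .$$
Together with the bounds on the means, this yields $E|\bar\Upsilon-1|=o(1)$.

**Step 4: a reweighted edge can be deleted.** Let $\mathcal E$ be an event determined by the data. Write $E[\Upsilon_e\mathbb I_{\mathcal E}]$ as an integral over the coefficients, then $(z^i,x_V^i)_{i\le n}$, then $y_e$, then $x_U$. The weight turns the density of $y_e$ into $Q(y_e\mid\vartheta_e)$.

On $\mathcal K_e$, bound the density of $(z^i,x_V^i)_{i\le n}$ by $p^{\varepsilon/2}$ times its value at $\vartheta_e=0$. Then drop the restrictions that involve $\vartheta_e$. By (15), $\vartheta_e$ now appears only in $Q(y_e\mid\vartheta_e)$. For large $n$, on the remaining domain,
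$$\int Q(y_e\mid\vartheta_e)\,\nu(d\vartheta_e)\le2Q(y_e)\le2p^{2-\varepsilon}\mathsf n(y_e).$$
Drawing $y_e$ from $\mathsf n$ and then using (15) generates the model without $e$. Hence
$$E[\Upsilon_e\mathbb I_{\mathcal E}]\le2p^{2-\varepsilon/2}P_{S\setminus e}(\mathcal E).$$

By Step 3, every estimator therefore satisfies
$$P_S(\widehat S=S)\le o(1)+\frac{2p^{2-\varepsilon/2}}k\sum_{e\in S}P_{S\setminus e}(\widehat S=S).$$
For each $S'\in\mathcal S_{k-1}$, the events $\{\widehat S=S'\cup e\}$ are disjoint. Averaging over $S$ and using (14) gives
$$\frac1{|\mathcal S_k|}\sum_{S\in\mathcal S_k}P_S(\widehat S=S)\le o(1)+\frac{2p^{2-\varepsilon/2}|\mathcal S_{k-1}|}{k|\mathcal S_k|}\le o(1)+12p^{-\varepsilon/2}.$$
This proves Theorem 5. □

*Proof of Lemma 10.* Let $R=n\rho_*^2$. Suppose first that $R\le(1+\varepsilon)\ell^2$. Take $\omega=m=1$, $\psi_1=1$, $\vartheta=\sqrt{1-\varepsilon}\,\ell$ and $y\sim\mathcal N(2\sqrt{(1-\varepsilon)\log p},1)$. Parts (a)–(c) are immediate. The two log density ratios in (d) are $(1-\varepsilon)\log s+O_P(\sqrt{\log s})$ and $2(1-\varepsilon)\log p+O_P(\sqrt{\log p})$, as required.

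Suppose from now on that $R>(1+\varepsilon)\ell^2$.

*The extremal profile.* Multiply the first three terms of $F$ by $1-\varepsilon$. Let $(\omega,a,b)$ minimize the result, with value $R'\in[(1-\varepsilon)R,R]$. An interior minimizer exists by the argument in Appendix A.4. For $x\in[0,1]$, with $g$ as in (11), put
$$\kappa=1-x^{2\beta},\qquad\sigma^2=g'(\kappa),\qquad\alpha=1-b\kappa,\qquad\gamma=\alpha^2\sigma^2+\alpha=\frac{1-b\kappa}{1-c\kappa}.$$
Let $\iota(y)=y-1-\log y$. Differentiating (11) gives
$$a^2\partial_ag=\iota(\gamma),\qquad b^2\partial_bg=(1-\alpha)^2\sigma^2+\iota(\alpha),\qquad g+a\,\partial_ag+b\,\partial_bg=\kappa\sigma^2 .$$
Integration by parts gives $G=\int_0^1g(\kappa)\,dx=2\beta\int_0^1\sigma^2x^{2\beta}dx$. With $\langle h\rangle=(J\omega/\pi)\int_0^1h\,dx$, the first-order conditions and the minimum value become

$$\begin{gathered}\langle\iota(\gamma)\rangle=4(1-\varepsilon)\log p,\qquad\langle(1-\alpha)^2\sigma^2+\iota(\alpha)\rangle=2(1-\varepsilon)\log s,\\ \omega^{2\beta}\langle\sigma^2x^{2\beta}\rangle=(1-\varepsilon)nL^2,\qquad\langle\sigma^2\rangle=R'.\end{gathered} \tag{16}$$

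Inequality (18) below, with $c_0=(1+\varepsilon/2)^{-1}$, gives $R\le C(nL^2)^{1/(2\beta+1)}$. Since $(1-\varepsilon)nL^2\omega^{-2\beta}\le R$, we get $\omega\ge R/C\to\infty$, and so $\int\sigma^2dx\le C$. But $\sigma^2\ge c\kappa/(1-c\kappa)$, whose integral diverges as $c\uparrow1$. Therefore $1-c\ge1/C$. It follows that $\sigma^2\asymp c\kappa$ and $\gamma-1\asymp a\kappa$, and (16) yields

$$R\asymp\omega c,\qquad\log p\asymp\omega a^2,\qquad\log s\asymp\omega b^2,\qquad\rho_*\omega^\beta\asymp L. \tag{17}$$

*The functions.* Let $k_0$ be a large fixed integer. Use $\lceil\omega/k_0\rceil$ cells of equal length $\Delta_0$, and let $f_l$ be the maximum of $f$ on cell $l$. Put $m_l=\Delta_0\omega f_l^{1/(2\beta)}/\pi$. Then $m_l\asymp k_0$ and $\sum_lm_l\sim J\omega/\pi$.

Let $0\le\chi\le1$ be smooth, compactly supported in $(0,1)$, and equal to one outside a set of measure $\varepsilon/2$. In the coordinate $t\in[0,1]$ of cell $l$, define
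$$\psi_{lj}=(2/(f_l\Delta_0))^{1/2}\chi(t)\sin(\pi jt),\qquad x_{lj}=j/m_l,\qquad1\le j\le m_l .$$
Orthogonality of the sines gives (a). Continuity of $f$ and Leibniz's rule give
$$\|\psi_{lj}\|_f^2\ge1-\varepsilon-o(1),\qquad\|\psi_{lj}^{(\beta)}\|_2^2\le\omega^{2\beta}\{x_{lj}^{2\beta}+O(1/k_0)\}.$$
Each integrand in (16) has total variation at most a constant times its integral. Its sum over the points $x_{lj}$ is therefore $\{1+O(1/k_0)+o(1)\}\langle\cdot\rangle$, with constants independent of $k_0$.

*The prior.* Use a single index $j$, and evaluate $\kappa,\sigma,\alpha,\gamma$ at $x_j$. Let each $\eta_j$ be $k_0^{-1/2}$ times a sum of $k_0$ random signs, and let $\zeta_j\sim\mathcal N(0,1)$, all independent. Set
$$\vartheta_j=\sigma_j\eta_j,\qquad y_j=\alpha_j\vartheta_j+\sqrt{\alpha_j}\,\zeta_j .$$
By (17), $|\vartheta_j|\le C\sqrt{R/\omega}$, and (b) follows. By (16),
$$E\|r_\vartheta\|_f^2\ge\Big\{\frac{(1-\varepsilon)^2}{1+\varepsilon}-O(1/k_0)-o(1)\Big\}\rho_*^2,\qquad E\|r_\vartheta^{(\beta)}\|_2^2\le\Big\{\frac{1-\varepsilon}{1+\varepsilon}+O(1/k_0)+o(1)\Big\}L^2 .$$
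Both squared norms are sums of independent contributions from the cells, bounded by $C\rho_*^2/\omega$ and $CL^2/\omega$ respectively. Chebyshev's inequality proves (c) when $k_0$ is large.

*The density ratios.* We have
$$\log\frac{Q(y\mid\vartheta)}{\mathsf n(y-\vartheta)}=\frac12\sum_j\Big[\{\sqrt{\alpha_j}\zeta_j-(1-\alpha_j)\vartheta_j\}^2-\zeta_j^2-\log\alpha_j\Big].$$
For large $k_0$, the mean is at most $(1-3\varepsilon/4)\log s$ by (16). The variance is at most $C\omega b^2\le C\log s$. This proves the first half of (d).

Let $\mathsf n_\gamma$ be the density of $\mathcal N(0,\operatorname{diag}\gamma_j)$. Since $Ey_j^2=\gamma_j$, the variable
$$\log\frac{\mathsf n_\gamma(y)}{\mathsf n(y)}=\frac12\sum_j\{(1-\gamma_j^{-1})y_j^2-\log\gamma_j\}$$
has mean at most $(2-7\varepsilon/4)\log p$ for large $k_0$, and variance at most $C\omega a^2\le C\log p$.

It remains to compare $Q$ with $\mathsf n_\gamma$. We use a Hermite expansion, as in Wu and Verdú (2010). Let $\mathsf h_i$ be the orthonormal Hermite polynomials. Since $y_j/\sqrt{\gamma_j}=\sqrt{c\kappa_j}\,\eta_j+\sqrt{1-c\kappa_j}\,\zeta_j$, Mehler's formula gives
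$$E\frac{Q(y)}{\mathsf n_\gamma(y)}=\prod_j\Big\{1+\sum_{i\ge3}(c\kappa_j)^i(E\mathsf h_i(\eta_1))^2\Big\}\le\exp\Big\{mc^2\sum_{i\ge3}c^{i-2}(E\mathsf h_i(\eta_1))^2\Big\}.$$
By (17), $mc^2\le C\log p$ with $C$ independent of $k_0$. Cramér's inequality $|\mathsf h_i(x)|\le1.09e^{x^2/4}$ and the sub-Gaussian bound $Ee^{\eta_1^2/4}\le\sqrt2$ give $|E\mathsf h_i(\eta_1)|\le2$. Each of these expectations tends to zero as $k_0\to\infty$, because the moments of $\eta_1$ converge to the Gaussian moments.

As $c$ is bounded away from one, a sufficiently large $k_0$ makes the last display at most $p^{\varepsilon/4}$. By Markov's inequality, $Q(y)\le p^{\varepsilon/2}\mathsf n_\gamma(y)$ with probability tending to one. This proves the second half of (d). □

### A.4 Proof of Lemma 1

The function $F$ extends continuously to $\{\omega,a,b>0,\ a+b\le1\}$ and has compact sublevel sets there. For fixed $b$,
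$$\partial_aG=\int_0^1\frac{y(1-y)^{1/(2\beta)}}{(1-cy)^2(1-by)}\,dy\to\infty\quad\text{as }c\uparrow1.$$
Hence the minimum is attained at a point with $c<1$.

Let $G_0=\int_0^1y(1-y)^{1/(2\beta)}dy=4\beta^2/\{(2\beta+1)(4\beta+1)\}$. Then
$$cG_0\le G\le\frac{cG_0}{(1-c)^2},\qquad\min_{a+b=c}\Big(\frac{4\log p}a+\frac{2\log s}b\Big)=\frac{\ell^2}c .$$
Consequently $F\ge\ell^2$, and
$$F\ge nL^2\omega^{-2\beta}+2\ell(J\omega G_0/\pi)^{1/2}.$$
The last expression is minimized at some $\omega_0\asymp(nL^2/\ell)^{2/(4\beta+1)}$, where it equals $n$ times the right side of (b).

For upper bounds, take $\omega=\omega_0$ and $c=\min\{1/2,\ \ell(J\omega_0G_0/\pi)^{-1/2}\}$, with the optimal split of $c$ into $a$ and $b$. Since $\ell^2\asymp\log p$, this proves (a). Under the hypothesis of (b) we have $c\to0$, which proves (b).

Finally, take $\omega=(nL^2)^{1/(2\beta+1)}$ and $c=c_0$ for any fixed $c_0<1$. This gives

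$$n\rho_*^2\le\ell^2/c_0+C_{c_0}(nL^2)^{1/(2\beta+1)}, \tag{18}$$

and (c) follows on letting $c_0\uparrow1$. □
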